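\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MCB}{\mathrm{MCB}}
\newcommand{\DDPM}{\mathrm{DDPM}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Comparing Flow Language Model Samplers via Products of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Language Models generate text by denoising one-hot sequences corrupted with Gaussian noise. Azangulov and Zhang proved that, with exact posterior marginals, their marginal-conditioned bridge (MCB) sampler is at least as close to the true reverse process in path-space KL as the conditional-mean (DDPM) sampler. They also gave a formula for the gap and a condition for strictness. Their proof identifies three drifts and applies Girsanov's theorem twice. We prove the whole theorem without stochastic calculus. The three processes fill in the time between grid points in the same way, so only their one-step kernels matter. Both sampler kernels are products over token positions, and the MCB kernel is the product of the true marginals, which is the closest product law in KL. This proves the inequality. The formula for the gap comes from differentiating one finite-dimensional Gaussian integral. No absolute-continuity or Novikov hypothesis on the path laws is needed.
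\end{abstract}

\section{Introduction}

Non-autoregressive language models produce text by refining all token positions at once. Flow Language Models (FLMs) \cite{lee} do so in a continuous space: a one-hot sequence $X_0$ is corrupted to a noisy vector $X_u$, and a network predicts the posterior law of each clean token. A reverse step then follows an Ornstein--Uhlenbeck (OU) bridge toward a guess for $X_0$. The DDPM sampler \cite{ho} uses the posterior mean as its guess. The marginal-conditioned bridge (MCB) sampler of Azangulov and Zhang \cite{az} draws each token of the guess independently from its posterior marginal.

The main theorem of \cite[Section 4.2]{az} says that the second choice is never worse in path-space KL, and it measures the gain. Its proof \cite[Appendix B.3]{az}, the only earlier one we know, has five steps. The first three find the drifts of the true process and of the two samplers. They use the time reversal of a diffusion, Tweedie's formula, and a filtering argument that averages out the hidden MCB endpoint. The fourth applies two Girsanov identities, under conditions that are assumed. The fifth compares the resulting integrands by an $L^2$ projection.

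Is there a reason for the inequality that does not involve drifts? There is. If a law $K$ on a product space has marginals $K_\ell$, then for any laws $R_\ell$,
\[
 \KL\Bigl(K\,\Big\Vert\,\bigotimes_\ell R_\ell\Bigr)
 =\KL\Bigl(K\,\Big\Vert\,\bigotimes_\ell K_\ell\Bigr)
 +\sum_\ell\KL(K_\ell\Vert R_\ell).
\]
Take $K$ to be a true reverse step. The MCB step is exactly $\bigotimes_\ell K_\ell$, and the DDPM step is another product. So MCB is at least as accurate at every step, and the Markov property shows that the path-space error is the sum of the one-step errors and the initialization error.

This paper contributes the following.
\begin{enumerate}
\item We derive the path-space inequality from the Markov property and the identity above, without computing either divergence.
\item We obtain the gap formula of \cite{az} from a single derivative, taken for one token at a time, and strictness from a comparison of two covariances.
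\item The argument removes the Girsanov hypotheses. It covers early stopping as well as the singular last step to zero noise.
\end{enumerate}

\section{Related Work}

\paragraph{Marginal-conditioned bridges.}
The sampler and the comparison theorem are due to Azangulov and Zhang \cite{az}. They also observe that an MCB step preserves token marginals, bound its error by data processing, and compute its covariance. Their path-space proof takes a different route, whereas ours is built on these one-step facts, each of which we reprove in a line. We keep their orthogonality argument for one purpose, which is to put our expression for the gap into their form.

\paragraph{Factorized reverse transitions.}
The product identity above is a classical instance of the Pythagorean identity for relative entropy; see \cite{pw}. It is familiar in discrete diffusion. Lou, Meng and Ermon \cite{lou} show that the product of the true marginals is the KL-optimal token-wise independent transition, and recent analyses such as \cite{wainwright,kiem} use the same fact. Our observation is that the Gaussian DDPM step belongs to the class over which MCB is optimal.

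\paragraph{Bridges and information-theoretic analyses.}
That shared bridges contribute nothing to relative entropy is standard in the Schr\"odinger problem \cite{leonard}. Closest in method are Reeves and Pfister \cite{rp}, who analyze diffusion samplers in discrete time, including samplers with random endpoints, using the chain rule and the I-MMSE relation. Our Lemma~\ref{lem:gauss} is a form of that relation \cite{gsv} and a special case of Verd\'u's formula for mismatched estimation \cite{verdu}. We include its short, standard proof, so none of these results is taken as a black box.

\section{Background}

\subsection{Flow Language Models}

Let $X_0$ have law $\mu$ on $\{e_1,\dots,e_V\}^L\subset(\R^V)^L$. A subscript $\ell$ denotes the block at position $\ell$, or the corresponding marginal of a law. The forward process $(X_u)_{0\le u\le T}$ is the OU process started from $X_0$. It is the continuous, time-homogeneous Markov process with transitions
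\[
 X_u\mid X_0\sim\cN(c_uX_0,\sigma_u^2I),\qquad c_u=e^{-u},\quad\sigma_u^2=1-e^{-2u}.
\]
Write $p_T=\Law(X_T)$, and let $Y_t=X_{T-t}$ be the true reverse process. For $u>0$ put
\[
 q_u(\cdot\mid y)=\Law(X_0\mid X_u=y),\qquad m_u(y)=\E[X_0\mid X_u=y].
\]
Gaussian densities are positive, so every posterior $q_u(\cdot\mid y)$ has the same support as $\mu$.

\subsection{OU bridges}

Start the OU process at any $x\in(\R^V)^L$, and let $0\le u<r$. By Gaussian conditioning, the law of $X_u$ given $X_r=y$ is
\begin{equation}\label{eq:bridge}
 B_{u,r}(\cdot\mid y,x)=\bigotimes_{\ell=1}^L\cN(\alpha y_\ell+\beta x_\ell,\,vI_V),
\end{equation}
where
\[
 \alpha=\frac{\sinh u}{\sinh r},\qquad
 \beta=\frac{\sinh(r-u)}{\sinh r},\qquad
 v=2\beta\sinh u.
\]
For $u=0$ this is the point mass at $x$.

\subsection{Relative entropy}

We use three textbook facts, valid on standard Borel spaces with values in $[0,\infty]$ \cite[Chapter 2]{pw}. First, $\KL(P\Vert Q)\ge0$, with equality exactly when $P=Q$. Second, applying the same Markov kernel to $P$ and $Q$ does not increase $\KL(P\Vert Q)$ (data processing). Third,
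\[
 \KL(P_{AB}\Vert Q_{AB})=\KL(P_A\Vert Q_A)+\E_{A\sim P_A}\KL(P_{B\mid A}\Vert Q_{B\mid A})
 \qquad\text{(chain rule).}
\]

\section{Main Results}

Fix a grid $0=t_0<\dots<t_n\le T$, with noise levels $u_k=T-t_k$. The setting of \cite{az} is $t_n=T$; the case $t_n<T$ is early stopping. The following assumption is in force throughout.

\begin{assumption}[Exact posterior marginals]
The samplers use the true token marginals $q_{u,\ell}(\cdot\mid y)$, and hence the true mean $m_u(y)$.
\end{assumption}

\subsection{The two bridge samplers}

Both samplers start from the same law $\pi_T$. From state $y$ at time $t_k$, a sampler chooses a fresh endpoint $x$. It then follows an OU path conditioned on $X_0=x$ and $X_{u_k}=y$, from level $u_k$ down to level $u_{k+1}$. MCB draws $x$ from
\[
 q^I_{u_k}(\cdot\mid y)=\bigotimes_\ell q_{u_k,\ell}(\cdot\mid y),
\]
and DDPM takes $x=m_{u_k}(y)$. This defines the continuous-time processes $\hat Y^{\MCB}$ and $\hat Y^{\DDPM}$ of \cite{az}. The one-step kernels of the true process and of the samplers are
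\begin{align*}
 K_k^\star&=\sum_x q_{u_k}(x\mid y)\,B_{u_{k+1},u_k}(\cdot\mid y,x),\\
 K_k^{\MCB}&=\sum_x q^I_{u_k}(x\mid y)\,B_{u_{k+1},u_k}(\cdot\mid y,x),\\
 K_k^{\DDPM}&=B_{u_{k+1},u_k}(\cdot\mid y,m_{u_k}(y)).
\end{align*}
We suppress their argument $y$; under an expectation it is $y=X_{u_k}$. The errors to be compared are
\[
 \cE_S=\KL\bigl(\Law(Y_{[0,t_n]})\,\big\Vert\,\Law(\hat Y^S_{[0,t_n]})\bigr),
 \qquad S\in\{\MCB,\DDPM\}.
\]

\subsection{Theoretical Analysis}

We first reduce paths to single steps, then compare single steps, and finally state the theorem.

\begin{proposition}[Only the grid matters]\label{prop:grid}
For $S\in\{\MCB,\DDPM\}$,
\[
 \cE_S=\KL(p_T\Vert\pi_T)+\sum_{k=0}^{n-1}\E\KL(K_k^\star\Vert K_k^S).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:grid}.
\end{proof}

\begin{proposition}[MCB is the closest product kernel]\label{prop:product}
Fix $k$ and $y$. For every product law $R=\bigotimes_\ell R_\ell$,
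\begin{equation}\label{eq:product}
 \KL(K_k^\star\Vert R)=\KL(K_k^\star\Vert K_k^{\MCB})+\sum_{\ell=1}^L\KL(K_{k,\ell}^\star\Vert R_\ell).
\end{equation}
The first term on the right is at most $L\log V$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:product}.
\end{proof}

\begin{theorem}[The Azangulov--Zhang comparison, without Girsanov hypotheses]\label{thm:main}
We have $\cE_{\MCB}\le\cE_{\DDPM}$. More precisely, $\cE_{\DDPM}=\cE_{\MCB}+G$, where
\begin{equation}\label{eq:gap}
 G=\sum_{k=0}^{n-1}\int_{u_{k+1}}^{u_k}\frac{c_u^2}{\sigma_u^4}\,
 \E\Bigl[\norm{m_u(X_u)-m_{u_k}(X_{u_k})}^2-\norm{m_u(X_u)-\bar m_{k,u}}^2\Bigr]\,du\in[0,\infty]
\end{equation}
and $\bar m_{k,u,\ell}=\E[X_{0,\ell}\mid X_{u_k},X_{u,\ell}]$.

If $\KL(p_T\Vert\pi_T)<\infty$, then $\cE_{\MCB}<\infty$, so $\cE_{\DDPM}-\cE_{\MCB}=G$. In that case the inequality is strict if and only if $\mu$ is not a point mass. In particular, it is strict if $\bar m_{k,u,\ell}\ne\E[X_{0,\ell}\mid X_{u_k}]$ with positive probability for some $k,u,\ell$.
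\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

Substituting $u=T-t$ in \eqref{eq:gap} gives the formula of \cite{az}. The condition $\KL(p_T\Vert\pi_T)<\infty$ is implicit there, since otherwise both errors are infinite and their difference is undefined. It holds for $\pi_T=\cN(0,I)$, because $p_T$ is a finite mixture of nondegenerate Gaussians.

The proof rests on one point. Both samplers pay the same price for moving the positions independently. DDPM pays in addition for getting the law of each position wrong, and $G$ is the sum of these extra costs.

\section{Conclusion and Limitations}

MCB improves on DDPM because its step is the product of the true one-step marginals. The inequality needs only a Markov corruption process that acts on positions independently. The Gaussian form of the noise is used to evaluate the gap. Since $R$ in Proposition~\ref{prop:product} is arbitrary, the same argument compares MCB with any bridge sampler that draws the blocks of its endpoint independently given the current state.

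\paragraph{Limitations.}
Like the original, the theorem assumes exact marginals and compares laws of paths rather than laws of decoded text. Also, if $t_n=T$ and $\mu$ is not a point mass, the last DDPM step is deterministic while the true one is not. The proof shows that $G=\cE_{\DDPM}=\infty$ in this case, so \eqref{eq:gap} must be read in $[0,\infty]$. For $t_n<T$ the integrand is bounded and the gap is finite.

\begin{thebibliography}{99}

\bibitem{az}
I.~Azangulov and L.~Zhang.
Sampling from flow language models via marginal-conditioned bridges.
arXiv:2605.13681, 2026.

\bibitem{gsv}
D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Transactions on Information Theory}, 51(4), 2005.

\bibitem{ho}
J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models.
In \emph{NeurIPS}, 2020.

\bibitem{kiem}
P.~Le Van Kiem, D.~Shariatian, U.~Simsekli, and A.~Durmus.
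Distribution matching distillation for continuous diffusion language models.
arXiv:2609.40235, 2026.

\bibitem{lee}
C.~Lee, J.~Yoo, M.~Agarwal, S.~Shah, J.~Huang, A.~Raghunathan, S.~Hong, N.~M.~Boffi, and J.~Kim.
Flow map language models: One-step language modeling via continuous denoising.
arXiv:2602.16813, 2026.

\bibitem{leonard}
C.~L\'eonard.
A survey of the Schr\"odinger problem and some of its connections with optimal transport.
\emph{Discrete and Continuous Dynamical Systems}, 34(4), 2014.

\bibitem{lou}
A.~Lou, C.~Meng, and S.~Ermon.
Discrete diffusion modeling by estimating the ratios of the data distribution.
In \emph{ICML}, 2024.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu.
\emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem{rp}
G.~Reeves and H.~D.~Pfister.
Information-theoretic proofs for diffusion sampling.
arXiv:2502.02305, 2025.

\bibitem{verdu}
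S.~Verd\'u.
Mismatched estimation and relative entropy.
\emph{IEEE Transactions on Information Theory}, 56(8), 2010.

\bibitem{wainwright}
M.~J.~Wainwright.
The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling.
arXiv:2608.28949, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:grid}}\label{proof:grid}

\begin{proof}
Condition an OU path on its values at $u_{k+1}$ and $u_k$. By the Markov property, the segment between them is independent of the rest of the path, and its law does not depend on the starting point. This applies to the true process, and to a sampler's step whichever endpoint $x$ was chosen. So all three path laws arise from their grid laws through the same kernel: join consecutive grid values by independent OU bridges. Conversely, the grid values are a function of the path. By data processing in both directions, $\cE_S$ equals the divergence between the grid laws. These are laws of Markov chains, the true one being a Markov chain read backwards, and the chain rule gives the claim.
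\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}\label{proof:product}

\begin{proof}
Drop the index $k$ and write $q=q_{u_k}(\cdot\mid y)$. By \eqref{eq:bridge},
\[
 K^\star_\ell=\sum_a q_\ell(a)\,\cN(\alpha y_\ell+\beta a,\,vI_V)
 \qquad\text{and}\qquad
 K^{\MCB}=\bigotimes_\ell K^\star_\ell.
\]
With $H$ denoting Shannon entropy, data processing gives
\[
 \KL(K^\star\Vert K^{\MCB})\le\KL(q\Vert q^I)=\sum_\ell H(q_\ell)-H(q)\le L\log V.
\]
In particular $K^\star\ll K^{\MCB}$. If $K^\star_\ell\not\ll R_\ell$ for some $\ell$, both sides of \eqref{eq:product} are infinite. Otherwise, integrate against $K^\star$ the identity
\[
 \log\frac{dK^\star}{dR}(z)=\log\frac{dK^\star}{dK^{\MCB}}(z)+\sum_\ell\log\frac{dK^\star_\ell}{dR_\ell}(z_\ell).
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

The following known identity \cite{gsv,verdu} is used only for the formula \eqref{eq:gap}.

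\begin{lemma}\label{lem:gauss}
Let $\eta$ take finitely many values in $\R^V$, let $N\sim\cN(0,I_V)$ be independent of $\eta$, and put $Z_s=s\eta+\sqrt s\,N$. For $s>0$,
\[
 \KL\bigl(\Law(Z_s)\,\Vert\,\cN(0,sI_V)\bigr)=\frac12\int_0^s\E\norm{\E[\eta\mid Z_r]}^2\,dr.
\]
\end{lemma}

\begin{proof}
The left side is $F(s)=\E\,g(s,Z_s)$, where
\[
 g(s,z)=\log\sum_a\Pr(\eta=a)\,e^{\ip az-s\norm a^2/2}
\]
is the log density ratio. After normalization the summands are the probabilities $\Pr(\eta=a\mid Z_s=z)$. Hence, with $h=\E[\eta\mid Z_s=z]$ and $w=\E[\norm\eta^2\mid Z_s=z]$,
\[
 \nabla g=h,\qquad\Delta g=w-\norm h^2,\qquad\partial_sg=-w/2.
\]
These are bounded, so we may differentiate under the expectation. Gaussian integration by parts gives $\E\ip N{\nabla g}=\sqrt s\,\E\Delta g$, with all functions evaluated at $(s,Z_s)$. Therefore
\[
 F'(s)=\E\bigl[\partial_sg+\ip\eta{\nabla g}+\tfrac12\Delta g\bigr]
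 =\E\bigl[\ip\eta h-\tfrac12\norm h^2\bigr]=\tfrac12\E\norm h^2.
\]
Finally, $F(0+)=0$ because $g$ is Lipschitz and $g(0,0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the inequality, then strictness, then the formula.

\paragraph{Step 1: the inequality.}
By \eqref{eq:bridge}, $K_k^{\DDPM}$ is a product law. Propositions~\ref{prop:grid} and~\ref{prop:product} therefore give
\begin{equation}\label{eq:G}
 \cE_{\DDPM}=\cE_{\MCB}+G,\qquad
 G:=\sum_{k,\ell}\E\KL(K^\star_{k,\ell}\Vert K^{\DDPM}_{k,\ell})\ge0,
\end{equation}
and $\cE_{\MCB}\le\KL(p_T\Vert\pi_T)+nL\log V$.

\paragraph{Step 2: strictness.}
If $\mu$ is a point mass, the kernels coincide and $G=0$. Otherwise some $X_{0,\ell}$ is nonconstant under $\mu$, and hence under every posterior. For every $y$, the covariances of $K^\star_{k,\ell}$ and $K^{\DDPM}_{k,\ell}$ then differ by $\beta^2\Cov(X_{0,\ell}\mid X_{u_k}=y)\ne0$, so $G>0$. The last sentence of the theorem follows because all conditional expectations of a constant agree.

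\paragraph{Step 3: the value of the gap.}
Fix $k$ and $\ell$, and condition on $X_{u_k}=y$. Put $m=m_{u_k,\ell}(y)$ and $\eta=X_{0,\ell}-m$. For $0<u<u_k$, take $\alpha,\beta,v$ from \eqref{eq:bridge} with $r=u_k$. The affine bijection $z\mapsto(\beta/v)(z-\alpha y_\ell-\beta m)$ sends $X_{u,\ell}$ to a variable $Z_s=s\eta+\sqrt s\,N$ as in Lemma~\ref{lem:gauss}, where
\[
 s=\frac{\beta^2}{v}=\frac{\coth u-\coth u_k}{2},\qquad
 -\frac12\frac{ds}{du}=\frac1{4\sinh^2u}=\frac{c_u^2}{\sigma_u^4}.
\]
Thus $\E[\eta\mid Z_s]=\bar m_{k,u,\ell}-m$. The same map sends the DDPM law $\cN(\alpha y_\ell+\beta m,vI_V)$ to $\cN(0,sI_V)$. For $u_{k+1}>0$, the lemma therefore reads
\begin{equation}\label{eq:token}
 \KL(K^\star_{k,\ell}\Vert K^{\DDPM}_{k,\ell})
 =\int_{u_{k+1}}^{u_k}\frac{c_u^2}{\sigma_u^4}\,
 \E\bigl[\norm{\bar m_{k,u,\ell}-m}^2\bigm| X_{u_k}=y\bigr]\,du.
\end{equation}

This also holds for $u_{k+1}=0$. Both sides vanish if $\eta=0$ almost surely. Otherwise the left side is $\KL(\Law(\eta)\Vert\delta_0)=\infty$. The right side is $\frac12\int_0^\infty\E\norm{\E[\eta\mid Z_s]}^2ds$, which is infinite too: the conditional mean estimates $\eta$ at least as well as $Z_s/s$ does, so the integrand is at least $\E\norm\eta^2-V/s$.

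It remains to write the integrand as in \cite{az}. By the Markov property, $m_u(X_u)=\E[X_0\mid X_u,X_{u_k}]$. By the tower property, $m_{u,\ell}(X_u)-\bar m_{k,u,\ell}$ is then orthogonal to every bounded function of $(X_{u_k},X_{u,\ell})$. Hence
\[
 \E\norm{\bar m_{k,u,\ell}-m_{u_k,\ell}(X_{u_k})}^2
 =\E\norm{m_{u,\ell}(X_u)-m_{u_k,\ell}(X_{u_k})}^2-\E\norm{m_{u,\ell}(X_u)-\bar m_{k,u,\ell}}^2.
\]
Averaging \eqref{eq:token} over $y$ by Tonelli's theorem and summing over $k$ and $\ell$ turns \eqref{eq:G} into \eqref{eq:gap}.
\end{proof}

\end{document}
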